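# Lifted Inference with Clique Tree Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence on a domain of size $n$. Van Bremen and Kuželka showed that this takes time polynomial in $n$ for a fixed sentence of $\mathbf C^2$, two-variable logic with counting, when one binary relation is required to be a tree. We prove that the relation may instead be required to be a *chordal graph*, that is, a tree of cliques of unbounded size. Constraints or weights on its maximal cliques and separators may be given as input, and the tree axiom is the case of cliques of size two and separators of size one. We derive the same result for two further axioms, which state that the relation is an acyclic hypergraph or the essential graph of a Markov equivalence class. Each result assumes one axiom per sentence, predicates of arity at most two, and rational weights. In particular, the Markov equivalence classes of directed acyclic graphs on $n$ labelled nodes can be counted in polynomial time, and we give a short recurrence for their number.

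## 1. Introduction

In *weighted first-order model counting* (WFOMC), we are given a sentence $\phi$, weights on its predicates and a number $n$, and we must sum the weights of the models of $\phi$ on $[n]=\{1,\dots,n\}$. Inference in Markov logic networks [6] reduces to this problem, as does the enumeration of many labelled structures. One usually fixes the sentence and calls it *domain-liftable* if the sum can be computed in time polynomial in $n$.

All two-variable sentences are domain-liftable [1, 2], and so are the sentences of the extension $\mathbf C^2$ with counting quantifiers [4]. With three variables the problem can be $\#\mathsf P_1$-hard [3]. Van Bremen and Kuželka [5, Theorem 5] went beyond first-order logic. They proved that a $\mathbf C^2$ sentence stays domain-liftable under the axiom $\mathsf{Tree}(R,\mathit{Leaf})$, which says that $R$ is a tree whose leaves are marked by $\mathit{Leaf}$.

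In this paper, we replace the tree by a tree of cliques. The graphs obtained by gluing cliques along a tree are the chordal graphs. We show that any $\mathbf C^2$ sentence with rational weights and predicates of arity at most two stays domain-liftable under one *chordal axiom* (Theorem 5). The axiom can weight or constrain the maximal cliques and the sets along which they are glued, and it marks the simplicial vertices, which play the role of leaves. The degree of the polynomial does not depend on the size of the cliques. In place of the matrix tree theorem used in [5], we use a recurrence based on the fact that a tree has one more node than it has edges.

The recurrence also accepts power series as weights. This gives the same result for acyclic hypergraphs with hyperedges of unbounded size (Theorem 6) and for essential graphs (Theorem 7). Essential graphs represent the Markov equivalence classes of directed acyclic graphs (DAGs). Thus we can answer in polynomial time questions such as: how many classes on $n$ nodes have exactly $k$ edges whose direction is undetermined? We know of no earlier polynomial-time algorithm even for the total number of classes.

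For probabilistic inference, the results allow a two-variable Markov logic network to contain a relation that ranges over the structures of decomposable graphical models, or over Bayesian network structures up to equivalence.

## 2. Related Work

Several axioms have been added to $\mathbf C^2$ since [5]. They include linear orders [7], acyclicity, connectedness and forests [8], and bipartiteness and strong connectedness [9]. Kuang et al. [10] show that two linear orders, or two acyclic relations, lead to $\#\mathsf P_1$-hardness. Zou et al. [11] count coloured graphs of fixed treewidth that satisfy a monadic second-order sentence. This covers chordal graphs with a fixed bound on clique size, but neither unbounded cliques nor additional relations. To our knowledge, none of our three axioms was known to be domain-liftable.

The closest combinatorial work is that of Hébert-Johnson, Lokshtanov and Vigoda [13]. They count labelled chordal graphs, with a bound on clique size given as input, in $O(n^7)$ arithmetic operations, without logical constraints. Decomposition at a clique is central to their work and to the generating functions of Wormald [12] and Castellví et al. [14]. We remove the choice of clique by subtracting edges from nodes, which is the idea of the dissymmetry theorem for trees [15]. Clique and separator weights are used as priors on decomposable models [25].

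Gillispie and Perlman [17] counted Markov equivalence classes by exhaustive search up to ten nodes. Steinsky [18] gave recurrences indexed by the number of cliques, which can be exponential in $n$. We use the characterization of essential graphs in [22–24]. We also use Robinson's inclusion–exclusion for DAGs [16], which was brought to WFOMC in [8].

## 3. Background

### 3.1. First-order Logic

All predicates are unary or binary. The logic $\mathbf C^2$ has two variables and the quantifiers $\exists^{=k}$, $\exists^{\le k}$ and $\exists^{\ge k}$. A *weighting* gives each predicate $P$ rational weights $w(P)$ and $\bar w(P)$. The weight of a structure has a factor $w(P)$ for each true ground atom of $P$ and a factor $\bar w(P)$ for each false one. A *cardinality constraint* compares the number of true atoms of a predicate with a given integer.

We view an irreflexive relation $R$ as a mixed graph. There is a *line* $a-b$ if both $R(a,b)$ and $R(b,a)$ hold, and an *arrow* $a\to b$ if only $R(a,b)$ holds. An undirected graph has only lines.

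**Definition 1.** An *axiom* on $R$ is a rational-valued function $\mathcal W$ of the interpretations of $R$ and of the unary predicates. It is invariant under renaming elements, and it is zero unless $R$ is irreflexive. We write $\mathsf{WFOMC}(\phi\wedge\mathcal W,n,w,\bar w,\mathcal C)$ for the sum of weight times $\mathcal W$ over all models of $\phi$ on $[n]$ that satisfy the cardinality constraints $\mathcal C$.

An axiom with values in $\{0,1\}$ is an ordinary constraint. We assume that the predicates of the axiom occur in $\phi$. We call $\phi\wedge\mathcal W$ *domain-liftable* if, for each fixed weighting, this sum can be computed in time polynomial in $n$, the length of $\mathcal C$, and the length of any parameters of $\mathcal W$. Time is measured in bit operations.

### 3.2. Data Complexity of WFOMC

Skolemization [2] and the elimination of counting quantifiers and cardinality constraints [4] are modular: they are unaffected by further conditions on the original predicates. We use them in the following combined form (see also [5, Theorems 2 and 3, Lemma 2]).

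**Theorem 1** ([2, 4]). *Fix $\phi\in\mathbf C^2$ and a weighting. There are a quantifier-free formula $\psi(x,y)$ over a larger signature and a polynomial-time algorithm with the following property. Given $n$ in unary, larger than a constant, and given $\mathcal C$, the algorithm outputs rationals $c_l$ and weightings $(w_l,\bar w_l)$ such that*
$$\mathsf{WFOMC}(\phi\wedge\Gamma,n,w,\bar w,\mathcal C)=\sum_l c_l\,\mathsf{WFOMC}(\forall x\forall y\,\psi\wedge\Gamma,n,w_l,\bar w_l)$$
*for every condition $\Gamma$ on the predicates of $\phi$.*

By linearity, the identity holds with any axiom $\mathcal W$ in place of $\Gamma$. Domains of bounded size can be handled by enumeration.

Next we pass from sentences to coloured graphs, as in [5, Lemma 1]. Fix $p$ colours, each of which determines the truth values of all unary predicates. For a colouring $f:[n]\to[p]$ and rational $p\times p$ matrices $\lambda,\theta$, with $\lambda$ symmetric, define the *block sum*
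$$Z(f,\lambda,\theta)=\sum_G \mathcal W(G,f)\prod_{a-b}\lambda_{f(a)f(b)}\prod_{a\to b}\theta_{f(a)f(b)}. \tag{1}$$
Here $G$ ranges over mixed graphs on $[n]$, and the products range over its lines and arrows.

**Lemma 1.** *Suppose that, for every fixed set of colours, the block sums of $\mathcal W$ can be computed in polynomial time whenever $\lambda$ has no zero entry. Then $\phi\wedge\mathcal W$ is domain-liftable for every $\phi\in\mathbf C^2$.*

*Proof.* By Theorem 1, it suffices to treat $\forall x\forall y\,\psi$ with the weights as part of the input. A *cell* is a truth assignment to the atoms $P(x)$ and $P(x,x)$. Take as colours the cells that satisfy $\psi(x,x)\wedge\neg R(x,x)$, and let $w_i$ be the weight of cell $i$.

For distinct elements $a,b$ in cells $i,j$, consider the assignments to the atoms $P(a,b)$ and $P(b,a)$ that satisfy $\psi(a,b)\wedge\psi(b,a)$. Let $r_{ij}$, $\ell_{ij}$ and $d_{ij}$ be the total weights of those giving no edge, a line, and an arrow $a\to b$, respectively. Once $f$ and $G$ are fixed, different pairs are independent. So, if all $r_{ij}$ and $\ell_{ij}$ are nonzero, the required count is
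$$\sum_f\ \prod_a w_{f(a)}\prod_{a<b}r_{f(a)f(b)}\cdot Z(f,\lambda,\theta),\qquad \lambda_{ij}=\frac{\ell_{ij}}{r_{ij}},\quad\theta_{ij}=\frac{d_{ij}}{r_{ij}}.$$
The summand depends only on the sizes of the colour classes. Hence $O(n^{p-1})$ block sums suffice.

In general, add $\varepsilon$ to every $r_{ij}$ and $\ell_{ij}$. The count becomes a polynomial in $\varepsilon$ of degree at most $\binom n2$. At most $2p^2$ values of $\varepsilon$ produce a zero entry, so we can evaluate the polynomial at other small integers and interpolate at $\varepsilon=0$. ∎

### 3.3. Graph Theory

#### 3.3.1. Clique Trees

An undirected graph is *chordal* if it has no induced cycle of length at least four. The empty set counts as a clique. A *clique tree* of a nonempty graph is a tree whose nodes are the maximal cliques, such that the nodes containing any given vertex form a subtree.

**Theorem 2** ([19]). *A nonempty graph is chordal if and only if it has a clique tree.*

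Each edge $CC'$ of a clique tree has a *separator* $C\cap C'$, which may be empty. Separators are counted with multiplicity. A vertex outside $C\cap C'$ occurs on only one side of the edge $CC'$. Hence the nonempty sets $C\setminus C'$ and $C'\setminus C$ lie in different components of the graph once $C\cap C'$ is deleted.

The nodes containing a clique $X$ form a nonempty subtree. Therefore
$$\#\{\text{maximal cliques containing }X\}-\#\{\text{separators containing }X\}=1. \tag{2}$$
By downward induction on $|X|$, this determines the multiplicity of each separator, so the separators do not depend on the clique tree.

Equation (2) has a second consequence. Let $g$ assign an invertible element of a commutative ring to each clique, and put $\hat g(X)=\prod_{K\subseteq X}g(K)$. Then
$$\prod_{K\text{ clique}}g(K)=\prod_{C\text{ maximal clique}}\hat g(C)\prod_{S\text{ separator}}\hat g(S)^{-1}. \tag{3}$$

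A vertex is *simplicial* if its neighbours form a clique. Equivalently, it lies in exactly one maximal clique, and so in no separator.

#### 3.3.2. Acyclic Hypergraphs

A finite family of sets, called hyperedges, is *acyclic* if it is empty or its members can be arranged in a tree so that those containing any given vertex form a subtree. Repeated and empty hyperedges are allowed. The *primal graph* joins two vertices when some hyperedge contains both.

**Theorem 3** ([20]). *A hypergraph is acyclic if and only if its primal graph is chordal and every maximal clique with at least two vertices is a hyperedge.*

#### 3.3.3. Essential Graphs

The *skeleton* of a DAG is its underlying undirected graph. A *v-structure* is an induced subgraph $a\to b\leftarrow c$. Two DAGs are *Markov equivalent* if they have the same skeleton and the same v-structures [21]. The *essential graph* of an equivalence class is the union of the edge relations of its members. It determines the class.

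The *components* of a mixed graph are the connected components of its lines. We call the graph a *chordal chain graph* if:

- each component induces an undirected chordal graph;
- the arrows induce an acyclic digraph on the components;
- all vertices of a component $B$ have the same set of parents, written $\mathrm{pa}(B)$.

Given the first two conditions, the third is equivalent to having no induced subgraph $a\to b-c$.

**Theorem 4** ([22, Theorem 4.1]). *A mixed graph is an essential graph if and only if it is a chordal chain graph and every arrow $a\to b$ lies in an induced subgraph of one of these forms:*

1. $c\to a\to b$;
2. $a\to b\leftarrow c$;
3. *$a\to b$ together with $a\to c\to b$;*
4. *$a\to b$ together with $a-c_1\to b$ and $a-c_2\to b$, where $c_1,c_2$ are distinct and nonadjacent.*

### 3.4. Generating Functions

The *profile* of a coloured set is the vector $\mathbf k\in\mathbb N^p$ that counts its elements of each colour. We write $|\mathbf k|=\sum_i k_i$, $\mathbf k!=\prod_i k_i!$, $\mathbf z^{\mathbf k}=\prod_i z_i^{k_i}$ and $\binom{\mathbf k}{\mathbf t}=\prod_i\binom{k_i}{t_i}$. Vectors are compared coordinatewise, and $\mathbf t<\mathbf k$ means that $\mathbf t\le\mathbf k$ and $\mathbf t\ne\mathbf k$.

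If the structures on a fixed set of profile $\mathbf u$ have total weight $a_{\mathbf u}$, their *series* is $\sum_{\mathbf u}a_{\mathbf u}\mathbf z^{\mathbf u}/\mathbf u!$. Multiplying series corresponds to splitting the vertex set. If $F$ has no term for the empty set, then $F^m/m!$ counts unordered families of $m$ structures, and $\exp F$ counts all such families [15]. These rules remain valid when the weights are themselves power series in $\mathbf z$: use separate variables for the weights and identify the variables afterwards.

## 4. Approach

We show that a $\mathbf C^2$ sentence remains domain-liftable under any one of the following axioms.

- $\mathsf{Chordal}_{\alpha,\beta}(R,\mathit{Simp})$: the relation $R$ is a chordal graph with simplicial vertices $\mathit{Simp}$. Tables $\alpha$ and $\beta$ weight its maximal cliques and separators.
- $\mathsf{Hypertree}(R,\mathit{Edge})$: the relation $R$ is the incidence relation of an acyclic hypergraph whose hyperedges are named by the elements of $\mathit{Edge}$.
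- $\mathsf{Essential}(R)$: the relation $R$ is an essential graph.

We first develop an algorithm for the chordal axiom. The other two results call this algorithm with power series as weights.

### 4.1. Chordal Graphs

Let $\alpha$ and $\beta$ be functions on profiles. We write $\alpha(X)$ for the value of $\alpha$ at the profile of $X$, and likewise for $\beta$. For a nonempty coloured chordal graph $H$, put
$$W(H)=\prod_{C\text{ maximal clique}}\alpha(C)\prod_{S\text{ separator}}\beta(S). \tag{4}$$

**Definition 2.** Colour each element by the truth values of the unary predicates. Let $\alpha,\beta$ be rational tables on the profiles of size at most $n$, given as input. The axiom $\mathsf{Chordal}_{\alpha,\beta}(R,\mathit{Simp})$ has value $W(R)$ if $R$ is an undirected chordal graph and $\mathit{Simp}$ is its set of simplicial vertices. Otherwise it has value zero.

**Example 1.** Taking $\alpha=\beta=1$ gives all chordal graphs. Setting $\beta(\emptyset)=0$ forces connectedness. Setting $\alpha(C)=0$ for $|C|>k+1$ bounds the treewidth by $k$, which may depend on $n$.

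Now let $\alpha$ be the indicator of size two and $\beta$ the indicator of size one. For $n\ge2$, the admitted graphs are the connected chordal graphs without triangles, that is, the trees. Their simplicial vertices are their leaves. So this case is exactly the axiom $\mathsf{Tree}(R,\mathit{Leaf})$ of [5].

Our recurrence counts the following pieces of chordal graphs.

**Definition 3.** A *branch over $S$* is a chordal graph $H$ in which $S$ is a clique, $H-S$ is nonempty and connected, and every vertex of $S$ has a neighbour in $H-S$. The vertices of $H-S$ form its *interior*.

A branch over $\emptyset$ is simply a nonempty connected chordal graph.

**Lemma 2.** *In a branch $H$ over $S$, the set $S$ is neither a separator nor a maximal clique.*

*Proof.* Deleting a separator disconnects the graph, so $S$ is not a separator.

Suppose that $S$ is a maximal clique. Since the interior is nonempty, $S$ has a neighbour $C$ in a clique tree. Then $S\cap C$ separates $S\setminus C$ from $C\setminus S$. But $C\setminus S$ lies in the connected graph $H-S$, and every vertex of $S\setminus C$ has a neighbour there. This is a contradiction. ∎

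For a clique $K$ of $H$, define $\delta_H(K)$ to be $1$ if $K$ is maximal, and otherwise minus the multiplicity of $K$ as a separator.

**Lemma 3.** *Let $K$ be a clique of a nonempty chordal graph $H$. Let $D_1,\dots,D_q$ be the components of $H-K$, and let $T_i\subseteq K$ be the set of neighbours of $D_i$ in $K$. Let $H_i$ be the subgraph induced by $D_i\cup T_i$, and let $m$ be the number of indices with $T_i=K$.*

1. *Each $H_i$ is a branch over $T_i$. Conversely, gluing to $K$ any family of branches over subsets of $K$, with interiors disjoint from each other and from $K$, gives a chordal graph with this decomposition.*
2. *We have $\delta_H(K)=1-m$ and*
$$W(H)=\prod_{i}W(H_i)\prod_{i:\,T_i\ne K}\beta(T_i)\cdot\begin{cases}\alpha(K)&\text{if }m=0,\\ \beta(K)^{m-1}&\text{if }m\ge1.\end{cases} \tag{5}$$

*Proof.* Induced subgraphs of chordal graphs are chordal, so each $H_i$ is a branch. For the remaining claims, let $H$ be any graph glued from branches $H_i$. We construct a clique tree of $H$.

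By Lemma 2, each $H_i$ has a maximal clique $C_i\supsetneq T_i$. Hence every maximal clique of $H_i$ meets $D_i$, and is therefore maximal in $H$. The only other possible maximal clique of $H$ is $K$, and $K$ is maximal exactly when $m=0$.

Take a clique tree of each $H_i$. If $m=0$, add the node $K$ and join it to every $C_i$. If $m\ge1$, number the branches so that $T_1=K$, and join $C_1$ to every other $C_i$. In both cases the central node contains $K$, and the new edge to $C_i$ has separator $T_i$. The nodes containing any given vertex form a subtree. So we have a clique tree, which proves that $H$ is chordal and gives (5).

Finally, $K$ is not a separator of any $H_i$. Indeed, that would force $T_i=K$, contrary to Lemma 2. Its multiplicity in $H$ is therefore $m-1$ when $m\ge1$, and so $\delta_H(K)=1-m$ in both cases. ∎

Let $B_{\mathbf s}$ be the series of the branches over a fixed set of profile $\mathbf s$. Here each branch has weight $W$, and $\mathbf z$ marks only the interior. Let $A$ be the series of all nonempty chordal graphs, again with weight $W$. From now on, $\alpha$ and $\beta$ may take values in $\mathbb Q[[\mathbf z]]$.

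**Lemma 4.** *For every profile $\mathbf s$,*
$$B_{\mathbf s}=\sum_{\mathbf k>\mathbf s}\frac{\mathbf z^{\mathbf k-\mathbf s}}{(\mathbf k-\mathbf s)!}\left(\alpha(\mathbf k)-\sum_{m\ge2}\frac{m-1}{m!}\,\beta(\mathbf k)^{m-1}B_{\mathbf k}^{\,m}\right)\exp\left(\sum_{\mathbf t<\mathbf k}\left[\binom{\mathbf k}{\mathbf t}-\binom{\mathbf s}{\mathbf t}\right]\beta(\mathbf t)B_{\mathbf t}\right). \tag{6}$$
*Moreover,*
$$A=\sum_{m\ge1}\beta(\mathbf 0)^{m-1}B_{\mathbf 0}^{\,m}/m!. \tag{7}$$

*Proof.* Let $H$ be a branch over $S$. Equation (2) says that $\sum_{K\supseteq S}\delta_H(K)=1$, and Lemma 2 gives $\delta_H(S)=0$. Hence
$$W(H)=\sum_{K\supsetneq S}\delta_H(K)\,W(H).$$
We may therefore count pairs $(H,K)$, where $K\supsetneq S$ is a clique of $H$, with weight $\delta_H(K)W(H)$.

Decompose $H$ at $K$ as in Lemma 3. Every vertex of $S$ has a neighbour in $K\setminus S$. So the glued graph is a branch over $S$ exactly when every $D_i$ has a neighbour in $K\setminus S$, that is, when no $T_i$ is contained in $S$.

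Let $K$ have profile $\mathbf k$. The three factors in (6) arise as follows.

- Choosing $K\setminus S$ gives the first factor.
- Choosing $m$ branches over $K$ gives $B_{\mathbf k}^m/m!$. We multiply this by $1-m$ and by the last factor of (5). Summing over $m\ge0$ gives the second factor.
- Each remaining branch lies over a proper subset $T$ of $K$ with $T\not\subseteq S$, and carries the extra weight $\beta(T)$. There are $\binom{\mathbf k}{\mathbf t}-\binom{\mathbf s}{\mathbf t}$ such sets of profile $\mathbf t$. This gives the third factor.

Equation (7) is Lemma 3 with $K=\emptyset$. ∎

**Lemma 5.** *Fix $p$. Suppose that $\alpha(\mathbf k)$ and $\beta(\mathbf k)$ are given up to total degree $n$ for all $|\mathbf k|\le n$. Then $B_{\mathbf 0}$ and $A$ can be computed up to total degree $n$ in time polynomial in $n$ and the length of these tables.*

*Proof.* Set $\alpha$ and $\beta$ to zero on profiles of size greater than $n$. This does not change $B_{\mathbf 0}$ or $A$ up to degree $n$. By Lemma 2, we now have $B_{\mathbf s}=0$ for $|\mathbf s|\ge n$. The terms of (6) with $|\mathbf k|>n$ vanish, so (6) becomes a system of $O(n^p)$ equations.

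Every term on the right of (6) has a factor $\mathbf z^{\mathbf k-\mathbf s}$ of positive degree. So the coefficients of degree $d$ in all the $B_{\mathbf s}$ are determined by those of smaller degree. We compute them for $d=1,\dots,n$ in turn. Each round uses polynomially many operations on truncated series with $O(n^p)$ coefficients.

It remains to bound the length of the numbers. Between rounds we store only exact coefficients of the $B_{\mathbf s}$. Such a coefficient comes from $2^{O(n^2)}$ graphs on at most $2n$ vertices, and the weight of each graph is a product of at most $4n$ table entries. Over a common denominator, it has polynomial length. Within a round, the only operations are sums and products of $O(n)$ series, nested to constant depth. These preserve polynomial length. ∎

We can now prove the main result.

**Theorem 5.** *For every $\phi\in\mathbf C^2$, the sentence $\phi\wedge\mathsf{Chordal}_{\alpha,\beta}(R,\mathit{Simp})$ is domain-liftable, with the tables $\alpha,\beta$ and the cardinality constraints given as input.*

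*Proof.* We first remove the condition on $\mathit{Simp}$, using a negative weight as in Skolemization [2]. Add a unary predicate $N$ with $w(N)=-1$ and $\bar w(N)=1$, and add the conjunct $\forall x\,\neg(\mathit{Simp}(x)\wedge N(x))$. Change $\beta$ to zero on sets that meet $\mathit{Simp}\cup N$, and otherwise let the tables ignore $N$. This forces every element of $\mathit{Simp}\cup N$ to be simplicial.

Now sum over the interpretations of $N$. An element of $\mathit{Simp}$ contributes $1$ if it is simplicial and $0$ otherwise. An element outside $\mathit{Simp}$ contributes $1-1=0$ if it is simplicial and $1$ otherwise. So exactly the correct interpretation of $\mathit{Simp}$ survives.

By Lemma 1, it remains to compute the block sums (1) of the axiom that gives each chordal graph the weight (4). Let $\lambda(X)$ be the product of $\lambda_{f(a)f(b)}$ over the pairs $\{a,b\}\subseteq X$. It is nonzero and depends only on the profile of $X$. By (3), the product of the line weights of a chordal graph is
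$$\prod_C\lambda(C)\prod_S\lambda(S)^{-1}.$$
Replace $\alpha(X)$ by $\alpha(X)\lambda(X)$ and $\beta(X)$ by $\beta(X)/\lambda(X)$. If $[n]$ has profile $\mathbf n$ under $f$, the block sum is then $\mathbf n!\,[\mathbf z^{\mathbf n}]A$. Lemma 5 computes it. ∎

### 4.2. Acyclic Hypergraphs

**Definition 4.** The axiom $\mathsf{Hypertree}(R,\mathit{Edge})$ holds if $R(a,b)$ implies $\mathit{Edge}(a)\wedge\neg\mathit{Edge}(b)$, and the sets $\{b:R(a,b)\}$ for $a\in\mathit{Edge}$ form an acyclic hypergraph.

**Theorem 6.** *For every $\phi\in\mathbf C^2$, the sentence $\phi\wedge\mathsf{Hypertree}(R,\mathit{Edge})$ is domain-liftable.*

*Proof.* We compute the block sums. Let $J$ be the set of colours that satisfy $\mathit{Edge}$. If every element has a colour in $J$, the block sum is $1$.

Otherwise, by Theorem 3, an admissible relation corresponds to exactly one pair of the following kind. The first part is a nonempty chordal graph on the elements outside $\mathit{Edge}$, namely the primal graph. The second part assigns a clique of this graph to each element of $\mathit{Edge}$, so that every maximal clique of size at least two is used.

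The elements assigned to a given clique of profile $\mathbf k$ have the series
$$g(\mathbf k)=\exp\Big(\sum_{j\in J}z_j\prod_i\theta_{ji}^{k_i}\Big).$$
Requiring at least one such element multiplies this by $1-g(\mathbf k)^{-1}$. The product of $g$ over all subsets of the clique is
$$\hat g(\mathbf k)=\exp\Big(\sum_{j\in J}z_j\prod_i(1+\theta_{ji})^{k_i}\Big).$$

For profiles that avoid $J$, put $\beta=\hat g^{-1}$. Put $\alpha=\hat g\cdot(1-g^{-1})$ on those of size at least two, and $\alpha=\hat g$ on the smaller ones. On all other profiles put $\alpha=\beta=0$. By (3), the series of all admissible relations with at least one element outside $\mathit{Edge}$ is $A$. The tables can be computed up to degree $n$ in polynomial time, so Lemmas 5 and 1 apply. ∎

### 4.3. Essential Graphs

The axiom $\mathsf{Essential}(R)$ holds if $R$ is an essential graph. A sentence can distinguish its lines from its arrows by testing $R(x,y)$ and $R(y,x)$. By Theorem 4, the essential graphs without arrows are exactly the chordal graphs.

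Call a component $B$ of a chordal chain graph *mergeable* if
$$\mathrm{pa}(B)=\mathrm{pa}(D)\cup K$$
for some component $D$ and some nonempty clique $K\subseteq D$. The following criterion is due to Studený [23] and Roverato [24]. We derive it from Theorem 4 for completeness.

**Lemma 6.** *A chordal chain graph is essential if and only if it has no mergeable component. For a mergeable component, the pair $(D,K)$ is unique.*

*Proof.* Consider an arrow $a\to b$, where $a$ lies in component $D$ and $b$ in component $B$.

Suppose that the arrow has none of the four forms in Theorem 4. By the absence of form 1, every parent of $a$ is adjacent to $b$. Acyclicity then gives $\mathrm{pa}(D)\subseteq\mathrm{pa}(B)$. By the absence of forms 2 and 3, every other parent of $b$ is a parent of $a$ or is joined to $a$ by a line. By the absence of form 4, those joined to $a$ by a line are pairwise adjacent. So $\mathrm{pa}(B)=\mathrm{pa}(D)\cup K$ for a clique $K$ with $a\in K\subseteq D$.

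Conversely, this equality excludes all four forms for every arrow from $K$ to $B$.

For uniqueness, suppose that $\mathrm{pa}(D)\cup K=\mathrm{pa}(D')\cup K'$. If $D\neq D'$, then $K\subseteq\mathrm{pa}(D')$ and $K'\subseteq\mathrm{pa}(D)$, which contradicts acyclicity. So $D=D'$, and intersecting both sides with $D$ gives $K=K'$. ∎

We will apply inclusion–exclusion to the mergeable components. They attach to one another in trees, which we describe next.

**Definition 5.** A *cluster* on a nonempty vertex set consists of the following data:

- a nonempty connected chordal graph $D$ on a subset of the vertices, called the *root*;
- a partition of the remaining vertices into sets, each carrying a smaller cluster;
- for each of these smaller clusters, a nonempty clique $K$ of $D$, with arrows from all vertices of $K$ to all vertices of that cluster.

The *sign* of a cluster with $h$ components is $(-1)^{h-1}$.

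A *cluster system* is a partition of the vertex set into clusters, together with a set of *outer parents* for each cluster. The outer parents lie outside the cluster and send arrows to all its vertices. The digraph that these arrows induce on the clusters must be acyclic.

**Lemma 7.** *Cluster systems are in bijection with pairs $(G,M)$, where $G$ is a chordal chain graph and $M$ is a set of mergeable components of $G$. The bijection preserves the graph, and the product of the signs of the clusters is $(-1)^{|M|}$.*

*Proof.* Given $(G,M)$, link each $B\in M$ to the component $D$ of its unique pair $(D,K)$. Since $D$ sends arrows to $B$, the links form a rooted forest. Its roots are the components outside $M$.

Consider a path $D_0,\dots,D_h$ from a root, with associated cliques $K_0,\dots,K_{h-1}$. By induction,
$$\mathrm{pa}(D_h)=\mathrm{pa}(D_0)\cup K_0\cup\dots\cup K_{h-1}.$$
By acyclicity, $\mathrm{pa}(D_0)$ is disjoint from all components in the tree of $D_0$. So each tree is a cluster whose outer parents are $\mathrm{pa}(D_0)$. An arrow from one cluster to another gives a directed path of components from the first root to the second. Hence the digraph on the clusters is acyclic.

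Conversely, a cluster system defines a chordal chain graph. Let $M$ be the set of its components other than the roots of the clusters in the partition. Each member of $M$ is mergeable through the pair $(D,K)$ at which it was attached. By uniqueness of this pair, the two constructions are inverse to each other. The claim about signs follows by counting components. ∎

**Theorem 7.** *For every $\phi\in\mathbf C^2$, the sentence $\phi\wedge\mathsf{Essential}(R)$ is domain-liftable.*

*Proof.* Let $e(\mathbf n)$ be the block sum on a set of profile $\mathbf n$, with $e(\mathbf 0)=1$. For a chordal chain graph $G$, the sum of $(-1)^{|M|}$ over all sets $M$ of mergeable components is $1$ if $G$ is essential and $0$ otherwise, by Lemma 6. By Lemma 7, $e(\mathbf n)$ is therefore the signed weighted count of cluster systems.

*Counting clusters.* Let $Y(\mathbf z)=\sum_{\mathbf u\neq\mathbf 0}y_{\mathbf u}\mathbf z^{\mathbf u}/\mathbf u!$ be the series of clusters, weighted by their signs, lines and arrows. Write $\theta^{\mathbf k}\mathbf z$ for the vector with entries $z_j\prod_i\theta_{ij}^{k_i}$.

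The clusters attached to a given clique of profile $\mathbf k\ne\mathbf 0$ in the root contribute $\exp(-Y(\theta^{\mathbf k}\mathbf z))$. Here the substitution accounts for the new arrows, and the minus sign accounts for the root of each attached cluster. We multiply these factors over all nonempty cliques of the root and include the weights of its lines. By (3), this gives $Y=B_{\mathbf 0}$ for the tables
$$\alpha(\mathbf k)=\lambda(\mathbf k)\exp\Big(-\sum_{\mathbf 0<\mathbf t\le\mathbf k}\binom{\mathbf k}{\mathbf t}Y(\theta^{\mathbf t}\mathbf z)\Big),\qquad\beta(\mathbf k)=\alpha(\mathbf k)^{-1}, \tag{8}$$
where $\lambda(\mathbf k)$ is as in the proof of Theorem 5.

A root has at least one vertex. So $B_{\mathbf 0}$ up to degree $d$ depends only on the tables up to degree $d-1$, and hence only on $Y$ up to degree $d-1$. Thus $n$ calls to Lemma 5 compute $Y$ up to degree $n$. After each call we keep only the exact coefficients. These have polynomial length, because each $y_{\mathbf u}$ is a signed sum of $2^{O(n^2)}$ products of at most $n^2$ entries of $\lambda$ and $\theta$.

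*Assembling clusters.* Suppose that a cluster of profile $\mathbf u$ chooses its outer parents freely from a set of profile $\mathbf m$. Each vertex of that set sends arrows either to the whole cluster or to none of it. So such clusters have the series
$$Y_{\mathbf m}(\mathbf z)=\sum_{\mathbf u\ne\mathbf 0}y_{\mathbf u}\prod_i\Big(1+\prod_j\theta_{ij}^{u_j}\Big)^{m_i}\frac{\mathbf z^{\mathbf u}}{\mathbf u!}.$$

Every nonempty cluster system has a sink, that is, a cluster with no outgoing arrow. Hence the sum of $(-1)^{|Q|}$ over all sets $Q$ of sinks is zero. Deleting $Q$ leaves an arbitrary cluster system on the remaining vertices, and the clusters of $Q$ choose their outer parents freely among those vertices. For $\mathbf n\ne\mathbf 0$, this gives
$$\sum_{\mathbf m\le\mathbf n}\frac{e(\mathbf m)}{\mathbf m!}\,[\mathbf z^{\mathbf n-\mathbf m}]\exp(-Y_{\mathbf m}(\mathbf z))=0. \tag{9}$$
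The term with $\mathbf m=\mathbf n$ is $e(\mathbf n)/\mathbf n!$, so (9) determines $e(\mathbf n)$ from earlier values. There are $O(n^p)$ values, each of polynomial length. Lemma 1 completes the proof. ∎

**Example 2.** With one colour, (8) gives $y_1=1$, $y_2=\lambda-2\theta$ and
$$y_3=\lambda^3+3\lambda^2-6\lambda\theta-6\lambda\theta^2+3\theta^2+6\theta^3.$$
Then (9) gives $e(3)=(1+\lambda)^3+3\theta^2$. This accounts for the eight undirected graphs and the three v-structures on three nodes.

## 5. Applications

### 5.1. Combinatorics

#### 5.1.1. Chordal Graphs

Theorem 5 counts chordal graphs under any fixed $\mathbf C^2$ condition. For instance, it counts properly 5-coloured connected chordal graphs with a given number of edges and a given number of simplicial vertices.

With one colour and $\alpha=\beta=1$, the recurrence (6) simplifies to
$$B_sF_s=\sum_{k>s}\frac{z^{k-s}}{(k-s)!}(1-B_k)F_k,\qquad F_k=\exp\sum_{t\le k}\binom kt B_t.$$
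The number of chordal graphs on $[n]$ is $n!\,[z^n]F_0$, which gives $1,2,8,61$ for $n=1,\dots,4$. Only coefficients of index $s$ and degree $d$ with $s+d\le n$ are needed, and each costs $O(n)$ arithmetic operations. The total is $O(n^3)$, compared with $O(n^7)$ in [13].

#### 5.1.2. Markov Equivalence Classes

Theorem 7, with cardinality constraints on definable relations, counts Markov equivalence classes by their numbers of lines and arrows. The total number of classes satisfies a simpler recurrence, which we prove directly. Below, $\left\{{k\atop j}\right\}$ is the number of partitions of a $k$-element set into $j$ nonempty parts.

**Proposition 1.** *Let $E_n$ be the number of Markov equivalence classes of DAGs on $[n]$, with $E_0=1$. For $n\ge1$,*
$$E_n=\sum_{k=1}^n(-1)^{k-1}\binom nk E_{n-k}\sum_{j=1}^k\left\{{k\atop j}\right\}2^{j(n-k)}. \tag{10}$$

*Proof.* Call a vertex *terminal* in a class if it is a sink in some member of the class. Every class has a terminal vertex. By inclusion–exclusion, it suffices to show that the number of classes in which all vertices of a given $k$-set $U$ are terminal is
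$$E_{n-k}\sum_j\left\{{k\atop j}\right\}2^{j(n-k)}.$$

A terminal vertex is never an endpoint of a v-structure. It is also the centre of a v-structure for every pair of its nonadjacent neighbours. Suppose that $u,u'\in U$ are adjacent, and that a third vertex $c$ is adjacent to $u$ but not to $u'$. Then $u'\to u\leftarrow c$ is a v-structure with endpoint $u'$, which is impossible. So adjacent vertices of $U$ have the same neighbours apart from each other.

It follows that $U$ splits into cliques with no edges between them, and that all vertices of one clique have the same neighbours outside $U$. The skeleton and the v-structures are thus determined by three pieces of data: the class induced on $[n]\setminus U$, the partition of $U$, and a subset of $[n]\setminus U$ for each part.

Conversely, all such data occur. Take a member of the class on $[n]\setminus U$, direct the edges between it and $U$ into $U$, and orient each part along a linear order. An edge inside a part lies in no v-structure, so the resulting class does not depend on these orders. Any $u\in U$ becomes a sink when it is placed last in its part. ∎

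The first values given by (10) agree with the exhaustive enumeration in [17].

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $E_n$ | 1 | 2 | 11 | 185 | 8782 | 1067825 | 312510571 |

### 5.2. Markov Logic Networks

The standard reduction of a Markov logic network to WFOMC adds one predicate per weighted formula and no new variables [1]. Consider a network whose formulas have at most two variables and whose multiplicative weights are rational. By Theorems 5–7, its partition function can be computed in polynomial time under any one of our axioms. The same holds for the probability of any fixed $\mathbf C^2$ sentence.

Under the chordal axiom, some formulas with more variables are also allowed. For example, a weight $q\ne0$ on each triangle of $R$ is represented, by (3), by the tables $\alpha(X)=q^{\binom{|X|}{3}}$ and $\beta=1/\alpha$. More generally, Theorem 5 computes the normalizing constant of a clique–separator prior on decomposable models [25] whenever its potentials are rational and depend only on profiles over a fixed set of colours.

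## 6. Discussion

The method depends on separators being cliques. The vertices of a separator that have the same colour are then interchangeable, so the separator is described by its profile. There are polynomially many profiles however large the separator is. This fails for general graphs of treewidth $k$ when $k$ grows with $n$, since a separator can then induce an arbitrary graph.

Our results have three further limits. First, they concern one axiom on one relation. Second, they do not constrain the shape of the clique tree, so they do not cover interval graphs, which are the graphs having a clique tree that is a path. Third, the degree of the polynomial grows with the number of cells, as it does in [5]. We have not implemented the algorithms, and we expect the general procedure to be practical only for sentences with few cells.

## 7. Conclusion

We extended the domain-liftability of $\mathbf C^2$ with a tree axiom to a chordal axiom with clique and separator weights. From the same recurrence we obtained domain-liftability for an acyclic hypergraph axiom and for an essential graph axiom. The last result gives polynomial-time counting of Markov equivalence classes under any fixed $\mathbf C^2$ condition on their essential graphs.
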